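# Plug-and-play stability is undecidable for networks of 2D one-port elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite library of linear time-invariant one-ports is plug-and-play stable if every network built from it is stable. This property is studied for coupling lines that share a dynamic factor, with a bound on the total line weight at each device, and exact models with real algebraic coefficients. For two-dimensional (2D) one-ports it is shown to be undecidable. There is a fixed plug-and-play stable library for which no algorithm can tell whether one extra device preserves the property, or gives some tree of identical lines an exponentially growing mode. Hence every sound and algorithmically checkable family of stability certificates misses some stable libraries. For scalar one-ports, the existence of a network with a growing mode is shown to be decidable. The 2D proof runs a counter machine on the Bloch sphere of the port variables.

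## I. Introduction

Decentralized stability conditions certify a whole family of networks from the models of their elements. This paper asks whether such conditions can be both checkable and free of conservativeness.

The setting is that of An, Cantoni and Farokhi [1]. A star network of one-ports is connected to a coupling network whose lines share one dynamic factor, as in a balanced AC grid with uniform resistance/reactance ratio. Here the one-ports are drawn from a finite library, and each comes with a limit on the total weight of its lines. The size, graph and weights of the network are otherwise free. The question is whether all of these networks are stable.

The main contribution is a proof that, for 2D one-ports with exact algebraic coefficients, no algorithm answers this question. The devices involved are stable and of order at most ten, and all but one can be fixed in advance. The conclusion persists under the promise that either every network is stable, or some tree of identical lines has a pole in the open right half-plane. For scalar one-ports, the existence of a network with such a pole is decidable. The step from 1D to 2D taken in [1] is therefore the step at which an exact test for growing modes ceases to exist.

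The reason is that a 2D effort variable has a direction, which is a point on the Bloch sphere. That sphere is used in [1] to cover numerical ranges. Here it serves as memory. Devices are designed so that a mode near one frequency can survive only if the network wires them according to a program, and the mode carries out a halting computation.

Many sufficient decentralized conditions are known. They use convex hulls and numerical ranges [1]–[3], gain and phase [4], or general quadratic constraints [5], and their multipliers can be optimized by semidefinite programming [6]. The closest work on necessity is [7] and [8]. In [7, Thm. 3], a class of scalar devices is shown to be maximal: a device that violates its defining inequality can be destabilized by partners chosen from the class. This does not settle the question for a prescribed library. In [8], conservativeness is traced to the limited information that devices report. The obstruction found here remains when every device model is known exactly.

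Undecidability is known for bounded products of matrices much larger than $2\times2$ [9], for spectral gaps of quantum lattice systems [10], and for alternating quantum automata [11]. Several ideas below are borrowed. They are the prime coding of counters [12], the reduction of a computation to a Laplacian by a change of variables [13], and the balancing of penalty terms against a bonus [10]. The added difficulty is that the topology cannot be prescribed. Any device may be joined to any other, with real weights, and the only design freedom is a $2\times2$ impedance and a weight limit per device.

Section II collects preliminaries and Section III formulates the problem. The results are stated in Section IV, and the library is constructed in Section V. Section VI specializes to AC grids, and Section VII concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

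Let $[p]:=\{1,\dots,p\}$ and $j:=\sqrt{-1}$. For a matrix $X$, the conjugate transpose is $X^*$ and the largest singular value is $\|X\|$. The matrices $\Re X$, $\Im X$ and $|X|$ are formed entry-wise. The set $\mathcal{RH}_\infty$ consists of the proper real rational functions without poles in $\Re s\ge0$. A point or matrix is called *algebraic* if its entries are algebraic numbers.

### B. Quaternions and the Bloch sphere

A *quaternion* is a real multiple of a matrix in $SU(2)$. The quaternions form a real division algebra of dimension four, with inner product $\langle a,b\rangle:=\frac12\Re\operatorname{tr}(a^*b)$. They satisfy $a^*a=\|a\|^2I$, and so $\|au\|=\|a\|\|u\|$ for $u\in\mathbb C^2$.

The skew-Hermitian unit quaternions form the Bloch sphere $\mathbb S\subset\mathbb R^3$. One of them is
$$J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Orthogonal $e_1,e_2\in\mathbb S$ anticommute, and $e_1e_2\in\mathbb S$ is orthogonal to both. A non-zero quaternion $a$ rotates $\mathbb S$ by $a\cdot x:=axa^{-1}$. The geodesic of $SU(2)$ leaving $a$ in direction $e\in\mathbb S$ is $t\mapsto\exp(te)a$.

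The Bloch vector of $u\ne0$ is $x(u):=j(2uu^*/\|u\|^2-I)\in\mathbb S$, and $x(au)=a\cdot x(u)$. With $\Pi_x:=(I+jx)/2$, the matrix $\Pi_{x(u)}$ is the orthogonal projector onto $u^\perp$. For unit vectors $u,v$,
$$\|x(u)-x(v)\|=2\|\Pi_{x(u)}v\|,\qquad \|u-v\|\le\|x(u)-x(v)\|\ \text{ if } u^*v\ge0. \tag{1}$$

### C. Counter machines and real algebra

A two-counter machine has finitely many states and two non-negative integer counters. One state $\mathsf h$ is the halting state. Every other state $q$ carries one instruction for one counter:

- *increment:* add one and go to $q'$; or
- *test:* if the counter is positive, subtract one and go to $q'$, and otherwise go to $q''$.

The machine *halts on $n$* if it reaches $\mathsf h$ from its initial state $q_1$ with counters $(n,0)$. There is a machine for which the set of such $n$ is undecidable [12, Ch. 14].

By Tarski's theorem [14], the truth of a first-order sentence over the ordered field $\mathbb R$, with real algebraic coefficients, is decidable.

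## III. Problem formulation

Let $d\in\{1,2\}$ be the port dimension. Each line has admittance $\gamma F$, with its own weight $\gamma>0$ and a common $F\in\mathcal{RH}_\infty^{d\times d}$ such that $\det F(s)\neq0$ for $\Re s\ge0$. An impedance $Z$ enters the return ratio only through $\Phi:=ZF$.

**Definition 1.** A *device* is a pair $(\Phi,c)$, where $\Phi\in\mathcal{RH}_\infty^{d\times d}$ has real algebraic coefficients, the *capacity* $c$ is a positive integer, and $c\|\Phi(\infty)\|<\frac12$. A *library* is a finite set of devices.

**Definition 2.** A *network* over a library consists of buses $i\in[p]$, a library device $(\Phi_i,c_i)$ at each bus, and real weights $\gamma_{ih}=\gamma_{hi}\ge0$ for $i\ne h$, such that
$$\gamma_{ii}:=c_i-\sum_{h\ne i}\gamma_{ih}\ge0,\qquad i\in[p].$$
Devices may be repeated. With $\Delta$ the weighted graph Laplacian, the return ratio is
$$L:=\Big(\bigoplus_{i\in[p]}\Phi_i\Big)(\Delta\otimes I_d).$$

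The normalized Laplacian $[\Delta_{ih}/\sqrt{c_ic_h}]$ has norm at most $2$, so $I+L(\infty)$ is invertible.

**Definition 3.** A network is *stable* if $(I+L)^{-1}\in\mathcal{RH}_\infty^{dp\times dp}$, that is, if $\det(I+L(s))\ne0$ for $\Re s\ge0$. It has a *growing mode* if this determinant has a zero with $\Re s>0$. A library is *plug-and-play stable* if every network over it is stable.

## IV. Main results

### A. Undecidability for 2D one-ports

**Theorem 1.** Let $d=2$. For every two-counter machine there are a plug-and-play stable library $\mathcal D$ and a computable sequence of devices $\mathsf D_n$, $n\ge0$, with the following properties.

(a) If the machine does not halt on $n$, then $\mathcal D\cup\{\mathsf D_n\}$ is plug-and-play stable.

(b) If the machine halts on $n$, then some network over $\mathcal D\cup\{\mathsf D_n\}$ has a growing mode. This network is a tree, all of its lines have weight one, and it contains $\mathsf D_n$ once.

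Every $\Phi$ has McMillan degree at most ten, and the capacities do not depend on $n$.

The devices are defined in Section V. Parts (a) and (b) are proved in Appendices D and E.

A *certificate scheme* is an algorithm that accepts or rejects a library together with a finite string, the certificate. It is *sound* if it accepts only plug-and-play stable libraries.

**Corollary 1.** There are $\mathcal D$ and $(\mathsf D_n)$ as in Theorem 1 such that:

1. No algorithm decides, given $n$, whether $\mathcal D\cup\{\mathsf D_n\}$ is plug-and-play stable, or whether it admits a network with a growing mode. This remains true if networks are restricted to any class that contains the unit-weight trees.
2. Every sound certificate scheme fails to certify infinitely many plug-and-play stable libraries $\mathcal D\cup\{\mathsf D_n\}$.
3. The number of buses in the smallest unstable network, when one exists, is not bounded by any computable function of $n$.

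*Proof.* Take a machine with undecidable halting set. Item 1 is then immediate. If item 2 failed, a search over certificates, together with a finite list of exceptions, would enumerate the non-halting inputs. Halting would then be decidable. Finally, the existence of an unstable network with at most $p$ buses is decidable by Tarski's theorem, so a computable bound would contradict item 1. ∎

**Remark 1.** Consider any test of the form "at each frequency there is a multiplier of a given size that satisfies given polynomial inequalities". By Tarski's theorem it is a certificate scheme. This covers the half-plane condition of [1] and frequency-wise linear matrix inequalities such as those in [6]. It also covers any computable hierarchy of such tests, with the level as the certificate.

### B. Decidability for scalar one-ports

**Theorem 2.** Let $d=1$. Given a library $\{(\Phi_k,c_k):k\in[N]\}$, let $\hat\Phi:=\bigoplus_kc_k\Phi_k$. Some network has a growing mode if and only if there are $s\in\mathbb C$ and a Hermitian $T\in\mathbb C^{N\times N}$ such that
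$$\Re s>0,\qquad \big\||T|\big\|\le1,\qquad\det\big(I+\hat\Phi(s)(I-T)\big)=0. \tag{2}$$
In particular, the existence of such a network is decidable.

Appendix F contains the proof. It merges all buses that carry the same device into one coordinate. In 2D these buses can have different Bloch vectors, which prevents the merging.

## V. Constructing the library

### A. From the machine to inference rules

Code the counter values $(\alpha,\alpha')$ by $r=2^{-\alpha}3^{-\alpha'}$. The *predicates* are the machine states and two symbols $\mathsf t_2,\mathsf t_3$. For a state $q$, let $S_q$ be the set of codes from which the machine, started in $q$, halts. Thus $S_{\mathsf h}$ is the set of all codes. For $g\in\{2,3\}$, let $S_{\mathsf t_g}:=\{1,g^{-1},g^{-2},\dots\}$. For real $r$, the statement $q(r)$ is *true* if $r\in S_q$.

The *axioms* are $\mathsf t_2(1)$ and $\mathsf t_3(1)$. The *rules* are
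$$\mathsf t_g(r)\Leftarrow\mathsf t_g(gr),\qquad \mathsf h(r)\Leftarrow\mathsf h(2r),\qquad\mathsf h(r)\Leftarrow\mathsf t_3(r),$$
together with the following, for a state $q$ that acts on the counter with prime $g$:
$$\begin{aligned}
&\text{increment:}&&q(r)\Leftarrow q'(r/g)\wedge\mathsf h(r);\\
&\text{test:}&&q(r)\Leftarrow q'(gr),\qquad q(r)\Leftarrow q''(r)\wedge\mathsf t_{5-g}(r).
\end{aligned}$$
Every premise has the form $q'(\theta r)$ with $\theta\in\{\frac13,\frac12,1,2,3\}$. Take two copies of all predicates, and let each rule draw its premises from the other copy. Then no predicate occurs in its own premises.

With $\operatorname{dist}(r,\emptyset):=\infty$, define the locally Lipschitz functions
$$w_q(r):=\min\{\operatorname{dist}(r,S_q),\,r^2\}.$$

**Lemma 1.**

(a) A statement is true if and only if it is an axiom, or the conclusion of a rule whose premises are all true.

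(b) Passing from the conclusion to a premise of such a rule cannot be repeated indefinitely.

(c) If $\rho\ge1$ and $|r|\le\rho$, then every rule with conclusion $q(r)$ satisfies $w_q(r)\le144\rho\max w_{q'}(\theta r)$, where the maximum is over its premises.

(d) If $q(2^{-n})$ is false, then $w_q(2^{-n})\ge4^{-n}/2$.

*Proof.* Part (a) follows from the definitions. In (b), the sequence follows a halting run until it passes to $\mathsf h$ or $\mathsf t_g$. After that, all steps but at most one at least double $r$, while $0<r\le1$.

For (c), let $\xi$ be the maximum. The claim is trivial unless $\xi<r^2/(144\rho)$. In that case, each premise is true at some point within $3\xi<|r|/2$ of $r$. These points exceed $|r|/2$ and have the form $6/N$, with $N$ a positive integer. Two distinct such points differ by at least $r^2/24>6\xi$. So the points coincide, and (a) gives $w_q(r)\le3\xi$.

Part (d) holds because $S_q$ consists of reciprocals of integers. ∎

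### B. A flow graph in $SU(2)$

The rules are now drawn as a directed graph. Each vertex has a set of *moves*, and each move is a set of successors of that vertex. A *fork* has two successors, and its only move contains both. A *sink* has only the empty move. At every other vertex, each single successor is a move.

*Step 1: the graph.* Each predicate $q$ has a vertex, its *hub*. A binary out-tree from the hub has one branch for each axiom or rule with conclusion $q$.

- The branch of an axiom passes through a marked vertex, called a *turn*, and ends at a sink.
- The branch of a two-premise rule is split by a fork. Thus every premise $q'(\theta r)$ has a branch of its own.
- The branch of a premise passes through a turn and ends at a fork. One arm of this fork, the *guard*, passes through another turn to a sink. The other arm leads to the hub of $q'$.

A source $o$ has a single arm, which leads to the hub of $q_1$. Arms leading to the same hub are merged by a binary in-tree. Vertices not reachable from $o$ are discarded. Every vertex has at most three neighbours and at most two predecessors.

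*Step 2: the drawing.* Draw the graph in the cap $\{a\in SU(2):\|a-J\|<\frac16\}$, with algebraic vertices, geodesic edges and no crossings. The two edges at each turn are to form one geodesic. To achieve this, suppress the turns and subdivide until the graph is simple. Then place the vertices in general position in the three-dimensional cap, and restore the turns on the edges.

Along an edge from $a$ to $a'=\exp(te)a$, Bloch vectors are *transported* by the quaternion
$$U:=\exp(te/2)=\frac{I+a'a^*}{\|I+a'a^*\|}. \tag{3}$$

*Step 3: registers, axes and targets.* Choose an algebraic $\nu_q\in\mathbb S$ at each hub. Transport it forwards over the out-tree of that hub, including the guards. Transport it also backwards over the arms that lead to the hub, and from the forks where they start, forwards along the guards. Hence both $\nu_q$ and $\nu_{q'}$ are defined at the final fork and on the guard of a premise $q'(\theta r)$ of $q$.

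The *axis* of the turn on that guard is $\nu_{q'}-\theta\nu_q$. Every other turn in the out-tree of $q$ has axis $\nu_q$. Since $q'\ne q$, a generic choice ensures that $\nu_{q'}\neq\pm\nu_q$ at each final fork, and that no axis is orthogonal to the direction of the edge through its turn.

The *registers* of a Bloch vector $x$ are
$$r:=\rho\langle\nu_q,x\rangle,\qquad r':=\rho\langle\nu_{q'},x\rangle.$$
Fix an integer $\rho\ge1$ so large that, at each final fork, every pair $(r,\theta r)$ with $|r|\le1$ is attained by some $x\in\mathbb S$.

Give each sink an algebraic *target* in $\mathbb S$. The target has $r=1$ on the branch of an axiom, and $r'=\theta r$ on a guard. At the source, let
$$x_n:=\frac{2^{-n}}{\rho}\,\nu_{q_1}+\sqrt{1-\frac{4^{-n}}{\rho^2}}\;\nu^\perp,$$
where $\nu^\perp\in\mathbb S$ is a fixed algebraic vector orthogonal to $\nu_{q_1}$. Its register is $2^{-n}$.

*Step 4: loops.* At a turn $a$ with normalized axis $\nu$, choose algebraic orthogonal $e_1,e_2\in\mathbb S$ with $e_1e_2=\nu$. Attach the geodesic triangle
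$$a\to\exp(te_1)a\to\exp(te_2)a\to a,\qquad\tan^2(t/2)=1/N,$$
where $N\ge2$ is an integer. The turn now has two moves. The triangle lies in a great 2-sphere that the old edge crosses transversally, so for large $N$ the drawing stays in the cap and has no crossings.

By (3), transport around the loop is a positive multiple of
$$\exp(-\tfrac t2e_2)\exp(\tfrac t2e_1)+\exp(\tfrac t2e_2)\exp(-\tfrac t2e_1)=2\cos^2(\tfrac t2)\,(I+\nu/N).$$
This rotates $\mathbb S$ about $\nu$ by the argument of $(N+j)/(N-j)$. The angle is an irrational multiple of $\pi$, because the only roots of unity in $\mathbb Q(j)$ are $\pm1$ and $\pm j$.

### C. Sites

Subdivide the edges at algebraic points into short arcs, as specified in Appendix A. The ends of the arcs are called *corners*. Insert also the *midpoint* of every arc. Corners and midpoints are the *sites*. They form a subdivision of the flow graph, with one move at each new vertex.

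For a corner $k$ at $a$, and for a midpoint $l$ at $b$ whose arc ends at $a$, let
$$P_k:=a^*,\quad\eta_k:=1,\qquad\qquad P_l:=b,\quad\eta_l:=\|a+b\|^2/4.$$
Every $P_k$ is within $\frac16$ of $J$ or $-J$, and $\frac12\le\eta_k\le1$. For any two sites, define
$$E_{kl}(u,v):=\eta_k\|u\|^2+\eta_l\|v\|^2-\Re\big(u^*(P_k^*+P_l)v\big).$$
For sites that are adjacent, in either direction, define
$$M_{kl}:=2\eta_k(P_k^*+P_l)^{-1}. \tag{4}$$

**Lemma 2.** The subdivision can be chosen so that the following hold.

(a) If $k,l$ are equal or non-adjacent, then $E_{kl}$ is positive definite. If they are adjacent, then $E_{kl}(u,v)=\eta_l\|v-M_{kl}u\|^2$, $\ \eta_l\|M_{kl}\|^2=\eta_k$, and $M_{lk}=M_{kl}^{-1}$.

(b) The Hermitian part of $P_k^*M_{kl}$ is $\eta_kI$.

(c) For each $k$, the quaternions $M_{kl}$, with $l$ adjacent to $k$, are affinely independent over $\mathbb R$.

(d) The product of the two matrices $M_{kl}$ along an arc is its transport (3).

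Appendix A contains the proof. Part (a) will penalize a line between the wrong devices, and part (c) will force the right lines to have the right weights.

From now on, transport from $k$ to $l$ means the rotation $x\mapsto M_{kl}\cdot x$. By (d), this agrees with Step 2.

A *run* from $(k,x)$ is a finite rooted tree whose nodes are labelled by a site and a Bloch vector. The root has label $(k,x)$. The sites of the children of each node form a move, with one child per site. Every leaf is labelled by a sink and its target. Given $Q\ge1$, a node $(l,x')$ at depth $t$ with parent $(k',x'')$ costs $Q^t\|x'-M_{k'l}\cdot x''\|^2$. The *cost* of the run is the sum over all non-root nodes.

A *potential* with constant $C$ is a family of functions $W_k:\mathbb S\to[0,\infty)$ that vanish at the targets of the sinks and satisfy
$$W_k(x)\le C\max_{l\in\mathcal M}W_l(M_{kl}\cdot x) \tag{5}$$
for every $x$ and every non-empty move $\mathcal M$ at $k$.

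**Lemma 3.**

(a) If the machine halts on $n$, then for every $Q$ there are runs from $(o,x_n)$ of arbitrarily small cost.

(b) There is a Lipschitz potential $W$, with a constant $C\ge1$, such that $W_o(x_n)\ge4^{-n}/2$ for every $n$ on which the machine does not halt.

(c) There is a $\{0,1\}$-valued potential $W^0$, with constant $1$, for which no periodic sequence $(k_t,u_t)$ has both of the following properties:

- $u_{t+1}=M_{k_tk_{t+1}}u_t\ne0$ for all $t$;
- each $k_{t+1}$ belongs to a move at $k_t$ whose members $l$ all satisfy $W^0_l(M_{k_tl}\cdot x(u_t))=0$.

This is proved in Appendix B.

### D. The devices

Fix an integer $Q>8C^2$. A device at site $k$ is specified by multiplicities $m_l$ for the adjacent sites, a projector $\Pi$, and a number $\epsilon\ge0$.

- The library $\mathcal D$ has one device for each site $k\ne o$, each predecessor $l_0$ of $k$, and each move $\mathcal M$ at $k$. It has $m_{l_0}=1$, $m_l=Q$ for $l\in\mathcal M$, and $m_l=0$ otherwise. It has $\Pi=\Pi_x$ if $k$ is a sink with target $x$, and $\Pi=0$ otherwise. It has $\epsilon=0$.
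- The device $\mathsf D_n$ is at site $o$. It has $m_l=Q$ for the successor of $o$, and $\Pi=\Pi_{x_n}$, and $\epsilon=\epsilon_0\,16^{-n}$. The rational constant $0<\epsilon_0\le10^{-3}$ is fixed in Appendix D.

In both cases the capacity is $c:=\sum_lm_l\le2Q+1$. The intended value of $\Phi^{-1}$ at $s=j$ is
$$A:=\sum_lm_l(M_{kl}-I)+P_k(\Pi-\epsilon I). \tag{6}$$
To extend this to other frequencies, let
$$\iota(s):=\frac{2(s^3-1)}{(s+1)^3},\qquad\lambda(s):=\frac{s^2+1}{s^2+\beta s+1},\qquad\tilde X(s):=\Re X+\iota(s)\,\Im X.$$
The device is $(\Psi^{-1},c)$, where
$$\Psi(s):=\tilde A(s)+R\,\lambda(s)\tilde P_k(s).$$
The constants $R\ge1$ and $0<\beta<1$ are common to all devices. Since $1/\lambda=1+\beta s/(s^2+1)$,
$$\Re\lambda(s)\ge|\lambda(s)|^2\ \text{ for }\Re s\ge0,\quad\text{with equality for }\Re s=0. \tag{7}$$
Let $\mathcal N:=\{s:\Re s\ge0,\ \Im s\ge0,\ |\lambda(s)|\le\frac12\}$.

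**Lemma 4.** There are rational $R$ and $\beta$, independent of $n$ and $\epsilon_0$, such that every device above has the following properties.

(a) If $\Re s\ge0$ or $s=\infty$, and $|\lambda(s)|\ge\frac12$, then $\Psi(s)$ is invertible and $\|\Psi(s)^{-1}\|<1/(4Q+2)$.

(b) On $\mathcal N$, $\ |s-j|\le\beta$ and $\Psi=A+R\lambda P_k(I+\Xi)$, where $\Xi$ is rational and $\|\Xi\|\le|\lambda|/8$.

(c) The pair $(\Psi^{-1},c)$ satisfies Definition 1, and $\Psi^{-1}$ has McMillan degree at most ten.

The proof is in Appendix C. Only $x_n$ and $\epsilon$ depend on $n$, so the sequence $\mathsf D_n$ is computable.

## VI. Example: AC grids with a common R/X ratio

In $dq$ coordinates, a line with reactance $X$ has weight $1/X$, and
$$F(s)=\big((s/\omega_0+\varrho)I+J\big)^{-1},$$
where $\omega_0$ is the frame speed and $\varrho>0$ is the common resistance/reactance ratio [1]. The devices of Theorem 1 correspond to the impedances $Z=\Phi F^{-1}$. These have no poles in $\Re s\ge0$, and are improper, as [1] permits. They are synthetic, and are not models of particular inverters. The unstable network in part (b) is a radial grid with identical lines.

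Allowing stiff buses, with $Z=0$, does not change Theorem 1. To remove them, duplicate the rest of the network, and replace each line of weight $\gamma$ from a bus to a stiff bus by a line of weight $\gamma/2$ to its duplicate. A mode $u$ then becomes the mode $(u,-u)$.

Suppose instead that every $\Phi$ in a library commutes with $J$, so that the $d$ and $q$ axes are treated symmetrically. Diagonalizing $J$ splits every network into two scalar networks with complex coefficients. The proof of Theorem 2 does not need real coefficients, so the existence of a growing mode is decidable for such libraries. Asymmetry between the axes is therefore essential to Theorem 1.

## VII. Conclusion

For exactly specified 2D one-ports with bounded line weights, plug-and-play stability is undecidable, even when all lines share their dynamics. Every sound and checkable test is therefore conservative for some libraries. For scalar one-ports, growing modes can be detected exactly. The construction provides no robustness margin, so it does not exclude algorithms that approximate one. It also leaves open the cases of rational coefficients and of unbounded line weights.

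## Appendix A: Proof of Lemma 2

Choose a small radius with algebraic cosine, such that the closed balls of that radius about the vertices are disjoint and meet only their own incident edges. Cut every edge where it leaves these balls, as in the concentric-shell method of mesh generation [15]. The middle parts of the edges are pairwise disjoint compact arcs that contain no vertex. Subdivide them finely.

Then the closed ball having any arc as its diameter contains no corner other than the two ends of that arc. For a short arc in a middle part, this follows from compactness. For an arc at a vertex, the ball lies within the ball about that vertex, and touches its boundary only at the cut point.

(a) The form $E_{kl}$ is positive definite if $\|P_k^*+P_l\|^2<4\eta_k\eta_l$. For two corners, or two midpoints, $\|P_k^*+P_l\|\le\frac13$ because $J^*=-J$, so the inequality holds. For a corner at $a$ and a midpoint at $b$, the left side is $\|a+b\|^2$, which decreases strictly with the distance from $a$ to $b$. By the empty-ball property, the inequality is strict unless the sites are adjacent, when it is an equality. In that case, completing the square and using (4) gives the stated identities.

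(b) Let corner $k$ at $a$ be adjacent to midpoint $l$ at $b=\exp(\phi e)a$. Then $M_{kl}=2(a+b)^{-1}$ and $M_{lk}=(a+b)/2$, so
$$P_k^*M_{kl}=I-\tan(\phi/2)\,e,\qquad P_l^*M_{lk}=(I+b^*a)/2.$$
Their Hermitian parts are $I$ and $\frac12(1+\cos\phi)I=\eta_lI$.

(c) At a midpoint or a new corner there are just two quaternions, and they are distinct. At an original vertex all $\phi$ are equal, so it suffices that the edge directions $e$ are affinely independent. This holds for up to three distinct points of $\mathbb S$. At a turn the directions are $e,-e,e_1,e_2$, and $e,e_1,e_2$ are linearly independent by Step 3.

(d) For an arc from $a$ to $a'$, one has $b=Ua$ and $a'=U^2a$. The product is $(a'+b)(a+b)^{-1}=U$. ∎

## Appendix B: Proof of Lemma 3

(a) Call $x$ *free* at $k$ if there are runs from $(k,x)$ of arbitrarily small cost. The target of a sink is free there. Three further facts are needed.

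1. If $M_{kl}\cdot x$ is free at $l$ for every $l$ in a non-empty move at $k$, then $x$ is free at $k$. Indeed, joining runs under a new root multiplies their total cost by $Q$.
2. At a non-sink, the free vectors form a closed set. Indeed, changing the root label from $x'$ to $x$ affects at most two terms of the cost, and changes its square root by at most $\sqrt{2Q}\,\|x-x'\|$.
3. At a turn, the free set is invariant under every rotation about the axis. By fact 1 it is preserved by the inverse of the loop rotation. The powers of this inverse are dense among the rotations about the axis, so fact 2 applies.

It is now shown that, if $q(r)$ is true, every vector with register $r$ is free at the hub of $q$. The argument is by induction, which Lemma 1(a),(b) justify.

For an axiom, the target has register $1$, and facts 1 and 3 give the claim. Otherwise take a rule whose premises are all true, and one premise $q'(\theta r)$. At its final fork, choose a vector with registers $(r,\theta r)$. On the arm to the hub of $q'$, this vector is free by induction. On the guard, it and the target are both orthogonal to the axis, so it is free by facts 1 and 3. It is therefore free at the fork. By fact 3, every vector with register $r$ is free at the preceding turn. This holds for each premise, and fact 1 gives the claim.

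Applying the claim to $q_1(2^{-n})$ shows that $x_n$ is free at $o$.

(b) Define $W$ in terms of the registers as follows.

| Sites | $W$ |
|---|---|
| on the branch of a premise $q'(\theta r)$, including its final fork | $w_{q'}(\theta r)$ |
| on the guard of that premise | $\lvert r'-\theta r\rvert$ |
| at the hub of $q$, on the arms leading to it, and on the rest of its out-tree | $w_q(\rho\langle\nu_q,x\rangle)$ |

On a loop, transport the function from its turn. This is consistent because that function is invariant under rotation about the axis.

These functions are Lipschitz and vanish at the targets. They are preserved by transport, except at two kinds of move. For a move that enters the premise branches of a rule, (5) is Lemma 1(c). For the move at a final fork, (5) follows from
$$w_{q'}(\theta r)\le w_{q'}(r')+K|r'-\theta r|,$$
where $K$ is a Lipschitz constant of $w_{q'}$ on $[-3\rho,3\rho]$. Finally, $W_o(x_n)=w_{q_1}(2^{-n})$, and Lemma 1(d) applies.

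(c) Use the same table, with $w_q$ replaced by the indicator of the complement of $S_q$, and $|r'-\theta r|$ by the indicator of $r'\ne\theta r$. By Lemma 1(a), this is a potential with constant $1$.

Suppose there is a periodic sequence with the two properties. If it avoids the hubs, it winds around a single loop. Then $(U^m-I)u=0$ for the loop transport $U$, some $m\ge1$, and some $u\ne0$. This is impossible, since $U^m-I$ is a non-zero quaternion.

Otherwise, between successive visits to hubs, the sequence follows the branch of a premise. The loop on that branch preserves $r$. The second property, at the move entering the branch, says that all premises of the rule are true at $r$. At the final fork, it says that $r'=\theta r$. The hub visits thus form an infinite sequence of the kind excluded by Lemma 1(b). ∎

## Appendix C: Proof of Lemma 4

Direct calculation gives $\iota(j)=j$ and $\iota'(j)=0$. Also $|\iota|\le2$ on the imaginary axis, and hence on $\Re s\ge0$. On that half-plane, therefore, $\|\tilde X(s)\|\le3\|X\|$, and $|\iota(s)-j|\le K|s-j|^2$ for an absolute constant $K$. The norms $\|A\|$ are bounded independently of $n$ and $\epsilon_0$.

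(a) Since $J$ is real, $\tilde P_k(s)$ is within $\frac12$ of $J$ or $-J$. The smallest singular value of $\Psi(s)$ is thus at least $R/4-3\|A\|$. Choose $R$ so that this exceeds $4Q+2$.

(b) On $\mathcal N$, the identity $s^2+1=\beta s\lambda/(1-\lambda)$ and the bound $|s|\le|s+j|$ give $|s-j|\le2\beta|\lambda|\le\beta$. Now
$$\Xi=(\iota-j)\,P_k^*\Big(\frac{\Im A}{R\lambda}+\Im P_k\Big),\qquad|\iota-j|\le4K\beta^2|\lambda|^2.$$
So $\|\Xi\|\le|\lambda|/8$ once $\beta$ is small.

(c) On $\mathcal N$, equations (6) and (7), part (b) and Lemma 2(b) give
$$\Re(u^*P_k^*\Psi u)\ge\big(c(\eta_k-\tfrac16)-\epsilon\big)\|u\|^2>0\qquad(u\ne0).$$
By (a) and conjugate symmetry, $\Psi$ is invertible on all of $\Re s\ge0$, and $c\|\Psi(\infty)^{-1}\|<\frac12$. Its coefficients are real and algebraic. Its entries are proper, with the common denominator $(s+1)^3(s^2+\beta s+1)$. Hence $\Psi$ and its inverse have McMillan degree at most ten. ∎

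## Appendix D: Proof of Theorem 1(a)

Consider a network over $\mathcal D$, or over $\mathcal D\cup\{\mathsf D_n\}$ for a non-halting $n$. Suppose it is not stable. Then $(\bigoplus_i\Psi_i(s)+\Delta\otimes I)u=0$ for some $u\ne0$ and $\Re s\ge0$. Since $\|\Delta\|\le4Q+2$, Lemma 4(a) and conjugation allow $s\in\mathcal N$ to be assumed.

Below, $K$ denotes constants that may depend on the sites, $W$, $Q$ and $R$. They do not depend on the network, $s$, $n$ or $\epsilon_0$.

*Step 1: a balance identity.* Write $k_i$, $\Pi_i$, $\epsilon_i$ and $m_{il}$ for the data of the device at bus $i$. Let $\Lambda_i:=R\lambda(s)(I+\Xi_i(s))$. By (7) and Lemma 4(b),
$$\Re(v^*\Lambda_iv)\ge\tfrac78R|\lambda|^2\|v\|^2,\qquad\|\Lambda_iv\|\le2R|\lambda|\|v\|. \tag{8}$$
Including the term $h=i$, one has $\sum_h\gamma_{ih}=c_i=\sum_lm_{il}$. The equation at bus $i$ is therefore
$$\sum_lm_{il}M_{k_il}u_i-\sum_h\gamma_{ih}u_h+P_{k_i}(\Pi_i-\epsilon_iI+\Lambda_i)u_i=0. \tag{9}$$
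Define the *loss* at bus $i$ as the following sum of non-negative terms:
$$\delta_i:=\tfrac12\sum_h\gamma_{ih}E_{k_ik_h}(u_i,u_h)+\|\Pi_iu_i\|^2+\Re(u_i^*\Lambda_iu_i).$$
Multiply (9) by $u_i^*P_{k_i}^*$, take real parts, and sum over $i$. Lemma 2(b) and the symmetry of the weights give
$$\sum_i\delta_i=\epsilon_0\,16^{-n}\sum_{i:\,k_i=o}\|u_i\|^2. \tag{10}$$

*Step 2: small loss forces the intended weights.* Let $u_i\ne0$ and $k:=k_i$. For a site $l$ adjacent to $k$, let $t_{il}:=\sum_{h:k_h=l}\gamma_{ih}$. Let $\sum'$ run over the buses $h$ at sites adjacent to $k$, and $\sum''$ over all others, including $i$. By (9),
$$\begin{aligned}
\sum_l(m_{il}-t_{il})M_{kl}u_i&={\sum}'\gamma_{ih}(u_h-M_{kk_h}u_i)+{\sum}''\gamma_{ih}u_h-P_k(\Pi_i-\epsilon_iI+\Lambda_i)u_i,\\
\sum_l(m_{il}-t_{il})\,u_i&={\sum}''\gamma_{ih}u_i.
\end{aligned}$$
Both right sides have norm at most $K\sqrt{\delta_i}+\epsilon_i\|u_i\|$. This follows from Lemma 2(a), (8), and the Cauchy–Schwarz inequality with $\sum_h\gamma_{ih}\le2Q+1$. Both left sides are a quaternion times $u_i$. Affine independence, Lemma 2(c), then gives
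$$\max_l|t_{il}-m_{il}|\le K\big(\sqrt{\delta_i}/\|u_i\|+\epsilon_i\big). \tag{11}$$
Call bus $i$ *regular* if $u_i\ne0$ and the left side of (11) is at most $\frac12$. For small $\epsilon_0$, every other bus satisfies $\|u_i\|^2\le K\delta_i$.

*Step 3: the loss bounds the potential.* Let $V(k,v):=\eta_k\|v\|^2W_k(x(v))^2$, with $V(k,0):=0$, and let $V_i:=V(k_i,u_i)$. The function $\sqrt V$ is Lipschitz in $v$. At a non-regular bus, $V_i\le K\delta_i$ by Step 2. The same bound holds at a sink, by (1), because $W$ vanishes at the target.

Let $i$ be regular and not at a sink. By (5) and Lemma 2(a), some $l$ in the move of its device satisfies $V_i\le C^2V(l,M_{k_il}u_i)$. For every bus $h$ at site $l$, it follows that
$$V_i\le2C^2V_h+K\,E_{k_il}(u_i,u_h).$$
Multiply by $\gamma_{ih}$, sum over these $h$, and use $t_{il}\ge Q/2$. Writing $i\to h$ when $k_h$ is a successor of $k_i$, the result is
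$$\tfrac Q2V_i\le2C^2\sum_{h:\,i\to h}\gamma_{ih}V_h+K\delta_i. \tag{12}$$
After enlarging $K$, this holds at all buses.

Now sum (12) over $i$. A site has at most two predecessors, so $\sum_{i:\,i\to h}\gamma_{ih}\le2$ for regular $h$. The other $h$ contribute at most $K\delta_h$ each. Thus $(Q/2-4C^2)\sum_iV_i\le K\sum_i\delta_i$, and $Q/2-4C^2>0$ by the choice of $Q$.

At a bus with site $o$, Lemma 3(b) and (1) give $16^{-n}\|u_i\|^2\le K(V_i+\delta_i)$. With (10),
$$\sum_i\delta_i\le K\epsilon_0\sum_i\delta_i.$$
Fix $\epsilon_0$ so that also $K\epsilon_0<1$. Then every $\delta_i$ is zero. By (10), $u_i=0$ at every bus with site $o$.

*Step 4: there is no mode without loss.* Call bus $i$ *active* if $u_i\neq0$. At an active bus, $\epsilon_i=0$, and (11) gives $t_{il}=m_{il}$. By Lemma 2(a), each of its neighbours $h$ is at an adjacent site and has $u_h=M_{k_ik_h}u_i$, so it is active. An active bus at a sink has the target as its Bloch vector.

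Define $V_i^0$ as in Step 3, using $W^0$. These facts and (5) give $QV^0_i\le\sum_{h:\,i\to h}\gamma_{ih}V_h^0$ at every bus. Each active bus has total weight one to predecessor sites. Summing gives $Q\sum_iV_i^0\le\sum_iV_i^0$, so $W^0$ vanishes at all active buses.

No active bus is at $o$, so each has an active neighbour at a predecessor site. The network is finite and has an active bus, so there is a directed cycle of active buses. This contradicts Lemma 3(c). Hence the network is stable. ∎

## Appendix E: Proof of Theorem 1(b)

Let $\epsilon:=\epsilon_0\,16^{-n}$. By Lemma 3(a), there is a run from $(o,x_n)$ of cost at most $\epsilon^2$. Denote its root by $0$, the parent of node $h$ by $h^-$, and the site of node $i$ by $k_i$.

*Step 1: the network.* Working from the root, replace every child, with its subtree, by $Q$ copies. Give all edges weight one. Node $i$ then has $\mu_i:=Q^{\operatorname{depth}(i)}$ copies. Put $\mathsf D_n$ at the root. At every other bus, put the device determined by its site, the site of its parent, and its move. The result is a tree network in which each degree equals the capacity.

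A mode is sought that takes one value $u_i$ on all copies of node $i$. For $s\in\mathcal N$, equation (9) becomes
$$\sum_{h\sim i}m_{ik_h}P_{k_i}^*(M_{k_ik_h}u_i-u_h)+(\Pi_i-\epsilon_iI+\Lambda_i)u_i=0, \tag{13}$$
where $h\sim i$ denotes adjacency in the run.

*Step 2: a change of variables.* Let $G_0:=I$ and $G_h:=M_{k_{h^-}k_h}G_{h^-}$. By Lemma 2(a), $\eta_{k_i}\|G_i\|^2=1$. For $h\sim i$, let $B_{ih}:=G_i^*P_{k_i}^*G_h$, so that $\|B_{ih}\|\le2$. Lemma 2(b) gives $B_{ih}+B_{ih}^*=2I$, and (4) gives $B_{ih}+B_{hi}^*=2I$. Hence $B_{ih}=B_{hi}$.

For $\tau\in[0,1]$, define the sesquilinear forms
$$\begin{aligned}
\mathcal A_\tau(y,z)&:=\sum_{h\ne0}\mu_h(y_h-y_{h^-})^*\big((1-\tau)I+\tau B_{hh^-}\big)(z_h-z_{h^-})+\sum_i\mu_i(G_iy_i)^*\Pi_iG_iz_i,\\
\mathcal B_{\tau,s}(y,z)&:=\mathcal A_\tau(y,z)+R\lambda(s)\sum_i\mu_i(G_iy_i)^*\big(I+\tau\Xi_i(s)\big)G_iz_i-\epsilon\,y_0^*z_0.
\end{aligned}$$
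Substitute $u_i=G_iz_i$ in (13), and multiply by $\mu_iG_i^*$. The equations become $\mathcal B_{1,s}(\cdot,z)=0$.

Let $\mathcal E(z):=\mathcal A_0(z,z)$ and $\mathfrak m(z):=\sum_i\mu_i\|G_iz_i\|^2\ge\|z_0\|^2$. Then
$$\Re\mathcal A_\tau(z,z)=\mathcal E(z),\qquad|\mathcal A_\tau(y,z)|\le2\sqrt{\mathcal E(y)\mathcal E(z)},\qquad\|z_i-z_0\|^2\le\mathcal E(z). \tag{14}$$
The last bound is the Cauchy–Schwarz inequality along the path from the root, with $\sum_{t\ge1}Q^{-t}\le1$.

From now on, $y$ consists of unit vectors such that $x(G_iy_i)$ is the Bloch vector labelling node $i$. Their phases are chosen successively so that $y_{h^-}^*y_h\ge0$. The projector terms vanish on $y$, and (1) bounds the others by the cost. So $\mathcal E(y)\le\epsilon^2$.

Let $\Omega:=\{s:\Re s>0,\ \Im s>0,\ |\lambda(s)|<\frac12\}$. By Lemma 4(b), this set is bounded, and its closure avoids the real axis. On its boundary, either $|\lambda|=\frac12$ or $\Re s=0$.

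*Step 3: the form is singular somewhere in $\Omega$ when $\tau=0$.* The maximum of the Rayleigh quotient
$$\frac{\epsilon\|z_0\|^2-\mathcal E(z)}{R\,\mathfrak m(z)}$$
is some $\lambda_0\le\epsilon$. It is positive, as $z=y$ shows. The form $\mathcal B_{0,s}$ is singular when $\lambda(s)=\lambda_0$. The two solutions of this equation have product $1$ and sum $\beta\lambda_0/(1-\lambda_0)\in(0,1)$. So one of them lies in $\Omega$.

*Step 4: the form is never singular on the boundary.* Suppose that $\mathcal B_{\tau,s}(\cdot,z)=0$, with $z\ne0$ and $s\in\partial\Omega$. Taking the real part of $\mathcal B_{\tau,s}(z,z)$, as in (8), gives
$$\mathcal E(z)+\tfrac78R|\lambda|^2\,\mathfrak m(z)\le\epsilon\|z_0\|^2.$$
If $z_0=0$, then $z=0$ by (14). So $z$ can be normalized to have $\|z_0\|=1$ and $y_0^*z_0\ge0$. The inequality forces $|\lambda|<\frac12$, whence $\Re s=0$ and $\Re\lambda=|\lambda|^2$.

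It also gives $\|\Pi_{x_n}z_0\|^2\le\mathcal E(z)\le\epsilon$. By (1), $\|z_0-y_0\|\le2\sqrt\epsilon$. By (14), $\|z_i-y_i\|\le4\sqrt\epsilon$ for all $i$, and $|\mathcal A_\tau(y,z)|\le2\epsilon^{3/2}$. The equation $\mathcal B_{\tau,s}(y,z)=0$ therefore reads
$$R\lambda\,\mathfrak m(y)(1+\zeta_1)=\epsilon(1+\zeta_2),$$
where $|\zeta_1|\le4\sqrt\epsilon+(1+4\sqrt\epsilon)/16$ and $|\zeta_2|\le4\sqrt\epsilon$. Both bounds are less than $\frac14$, because $\epsilon\le10^{-3}$. Thus $\lambda\ne0$ and $|\arg\lambda|\le2\arcsin\frac14<\pi/6$. But $\cos(\arg\lambda)=|\lambda|<\frac12$, which is a contradiction.

*Step 5: conclusion.* The determinant of $\mathcal B_{\tau,s}$ is analytic in $s$, and continuous on $[0,1]\times\overline\Omega$. By Step 4 and Rouché's theorem, its number of zeros in $\Omega$ does not depend on $\tau$. By Step 3 this number is positive. At $\tau=1$, a zero gives a non-zero solution of (13) with $\Re s>0$, which is a growing mode. ∎

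## Appendix F: Proof of Theorem 2

*Necessity.* Let $(I+L(s))u=0$, with $u\ne0$ and $\Re s>0$. The matrix $\hat T:=[\gamma_{ih}/\sqrt{c_ic_h}]$, including its diagonal, is symmetric, entry-wise non-negative, and similar to a stochastic matrix. So $\|\hat T\|=1$. The vector $y:=(\sqrt{c_i}\,u_i)_{i\in[p]}$ satisfies
$$y+\Big(\bigoplus_ic_i\Phi_i(s)\Big)(I-\hat T)y=0.$$
Let column $k$ of $V\in\mathbb C^{p\times N}$ be the normalized restriction of $y$ to the buses with device $k$, or zero if that restriction vanishes. Then $y=Vb$, where $b:=V^*y\ne0$. Multiplying the equation by $V^*$ gives $b+\hat\Phi(s)(I-T)b=0$, with $T:=V^*\hat TV$. Entry-wise, $|T|\le|V|^*\hat T|V|$. The columns of $V$ have disjoint supports, so $\||V|\|\le1$, and (2) follows.

*Sufficiency.* The determinant in (2) is non-zero at $s=\infty$, by Definition 1. By Hurwitz's theorem, a zero in $\Re s>0$ persists under small changes of $T$. It may thus be assumed that $\||T|\|<1$, and that every $T_{kl}/|T_{kl}|$ with $T_{kl}\ne0$ is an $m$-th root of unity, for one even $m$.

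The vector $\phi:=(I-|T|)^{-1}\mathbf 1$ is positive, and $|T|\phi<\phi$ entry-wise. After a small perturbation and a rescaling, this still holds, and $\phi_k^2=c_kN_k$ for positive integers $N_k$. Let
$$\sigma_k:=\sum_{l\ne k}|T_{kl}|\,\phi_l/\phi_k\le1-|T_{kk}|,\qquad t_k:=\tfrac12(1-T_{kk}-\sigma_k)\ge0.$$

For each $k$ and each $m$-th root of unity $\zeta$, take a cluster $(k,\zeta)$ of $N_k$ buses with device $k$. For $k\ne l$ with $T_{kl}\neq0$, join every bus of $(k,\zeta)$ to every bus of $(l,\zeta T_{kl}/|T_{kl}|)$, with weight $\phi_k\phi_l|T_{kl}|/(N_kN_l)$. This rule is symmetric because $T$ is Hermitian. Also join $(k,\zeta)$ to $(k,-\zeta)$ by a perfect matching, with weights $c_kt_k$. The total weight at a bus is $c_k(\sigma_k+t_k)\le c_k$, so this is a network.

Let $b\ne0$ be a null vector of the matrix in (2). Let $u$ equal $\zeta b_k/\phi_k$ on cluster $(k,\zeta)$. On that cluster,
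$$\Delta u=\frac{c_k\zeta}{\phi_k}\big((I-T)b\big)_k.$$
Hence $(I+L(s))u=0$, and the network has a growing mode.

Finally, the existence of $s$ and $T$ satisfying (2) is a first-order sentence over $\mathbb R$, so it is decidable by Tarski's theorem. ∎
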